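\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\reals}{\mathbb R}
\newcommand{\dd}{\mathrm{d}}

\title{Swapping the Winners: Simple Proofs For Prediction Competitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prediction competition rewards the expert whose report lands closest to a reference solution, so the choice of reference affects both what experts report and who wins. \citet{womac} justify their WOMAC mechanism with two theorems about this choice: scoring against the ground truth makes truthful reporting an equilibrium, and scoring against a more precise reference makes the best expert strictly more likely to win. We give short, self-contained proofs of both, under fewer hypotheses. The main simplification is in the second theorem, whose original proof differentiates the win probability and analyzes integrals over pairs of spheres. We instead observe that when the reference moves straight away from the ground truth, victory can only pass to a less accurate report. Swapping the reports of the old and new winners then gives the required inequality pointwise.
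\end{abstract}

\section{Introduction}

Forecasting tournaments and machine learning leaderboards rank their entrants by distance to a target. That target is usually a noisy view of the quantity the entrants are estimating. The noise can hand the prize to a weak entrant, and it can make an exaggerated report more attractive than an honest one.

What does a designer gain from a cleaner target? \citet{womac} give two answers. The first concerns \emph{incentives}: if the target is the ground truth itself, truthful reporting is a Bayes-Nash equilibrium for a natural class of beliefs. The second concerns \emph{efficiency}: a more precise target strictly raises the best expert's chance of winning. The second is the harder result. As the target moves, every expert's score changes at once, and one must show that the net effect on the best expert has a definite sign.

This paper makes two contributions. First, we derive the incentive theorem from a comparison of two balls of equal radius. This argument does not need the experts' errors to be radially symmetric. Second, and mainly, we prove the efficiency theorem by exchanging two reports. However many experts compete, a change of winner involves only two of them, and the likelihood ratio hypothesis says exactly which assignment of those two reports is more probable. This argument uses no derivatives or surface integrals, and it needs only one of the three conditions originally placed on the target.

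We begin with earlier work, then set out the model and the mechanism, and then state the two theorems with the idea behind each. The appendix contains complete proofs, which rely on no cited result.

\section{Background and Related Work}

\paragraph{Forecasting Contests}
Forecasters who want to finish first generally have a reason to misreport \citep{os06,lw07}. In the standard competition this can persist no matter how many questions are asked \citep{monroe}. On the positive side, \citet{os07} show that reporting the posterior mean is an equilibrium of a rank-order contest in a symmetric location model without prior information. Their result is an earlier counterpart of Theorem~\ref{thm:oracle}, and we claim no novelty for the principle behind that theorem.

\paragraph{The Original Proofs}
The model and both theorems below are due to \citet{womac}, whose proofs are the only ones we know for these statements. For incentives, they compare two reports by reflecting the ground truth and every rival's report in a hyperplane, which requires radially symmetric errors. For efficiency, they first show that the best expert's win probability falls as a fixed reference moves outward. To do so, they write the conditional win probability as a product over rivals, differentiate integrals over balls with moving center and radius, pass to spherical coordinates, and symmetrize a double surface integral. They then average over the reference by splitting a radial integral where two densities cross. We keep their plan of treating a fixed reference before averaging, and their symmetrization is an infinitesimal form of our swap. Our contribution is to apply the swap directly to the event that the winner changes, which removes the calculus around it.

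\paragraph{Classical Tools}
Our comparison of balls is an instance of the bathtub principle \citep{ll01}, and is closely related to the inequality of \citet{anderson}. Interchanging two variables is a standard way to use a likelihood ratio order \citep{sy91}. Our final averaging step is the usual two-copy proof of Chebyshev's integral inequality \citep{hlp}.

\section{Model}

There are $n\ge 2$ experts and $m\ge 1$ tasks, with ground truth $\vec\theta\in\reals^m$. Expert $j$ observes a private signal and forms the prediction $\vec X_j\in\reals^m$, their posterior mean of $\vec\theta$. Given $\vec\theta$, this prediction has density $\mathcal Q_j(\vec x\,|\vec\theta)$. An expert whose prediction is $\vec x_j$ has posterior density $\mathcal P_j(\vec\theta\,|\vec x_j)$.

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $B(\vec c,r)$ for the open ball with center $\vec c$ and radius $r$, and $\bm x=(\vec x_1,\dots,\vec x_n)\in\reals^{m\times n}$ for a profile of predictions.

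\subsection{Assumptions}

We keep two of the three standing assumptions of \citet{womac}. The remaining one, that tasks are IID, plays no role here.

\begin{assumption}[Conditional Independence]\label{as:ind}
Given $\vec\theta$, the profile of predictions has density $\prod_j \mathcal Q_j(\vec x_j|\vec\theta)$.
\end{assumption}

\begin{assumption}[Full Support]\label{as:supp}
Each density $\mathcal Q_j(\cdot\,|\vec\theta)$ is positive on all of $\reals^m$.
\end{assumption}

\section{Mechanism}

Each expert $j$ submits a report $\vec w_j\in\reals^m$, chosen as a function of $\vec x_j$. The report is \emph{truthful} if $\vec w_j=\vec x_j$.

\begin{definition}[Prediction Competition]
Given a reference solution $\vec t\in\reals^m$, the competition selects an expert minimizing $\|\vec w_j-\vec t\,\|^2$, using any rule for ties. It is \emph{oracular} if $\vec t=\vec\theta$.
\end{definition}

The winner receives utility $1$ and everyone else receives $0$. We write $\hat U_j(\vec w,\vec x_j)$ for the probability that expert $j$, holding prediction $\vec x_j$, assigns to winning with report $\vec w$ against truthful rivals.

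\section{Theoretical Results}

\subsection{Relevant Concepts}

\begin{definition}[Location Family]
The densities $\mathcal Q_j$ form a location family if $\mathcal Q_j(\vec x\,|\vec\theta)=h_j(\vec x-\vec\theta)$ for a fixed density $h_j$.
\end{definition}

\begin{definition}[Radial Properties]
A function $f:\reals^m\to\reals$ is \emph{radially symmetric} at $\vec c$ if $f(\vec u)$ depends only on $\|\vec u-\vec c\,\|$. It is \emph{strictly radially decreasing} from $\vec c$ if $f(\vec u)>f(\vec v)$ whenever $\|\vec u-\vec c\,\|<\|\vec v-\vec c\,\|$.
\end{definition}

\begin{definition}[Strict RMLRP]
A positive density $p$ has the strict radial monotone likelihood ratio property (RMLRP) with respect to a positive density $q$ at $\vec c$ if $p/q$ is strictly radially decreasing from $\vec c$. Equivalently,
\begin{equation}\label{eq:mlr}
p(\vec u)\,q(\vec v)-p(\vec v)\,q(\vec u)>0
\qquad\text{whenever } \|\vec u-\vec c\,\|<\|\vec v-\vec c\,\|.
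\end{equation}
\end{definition}

\begin{definition}[Truthful Equilibrium]
Truthful reporting is a Bayes-Nash equilibrium if $\hat U_j(\vec x_j,\vec x_j)\ge \hat U_j(\vec w,\vec x_j)$ for all $j$, $\vec x_j$ and $\vec w$.
\end{definition}

\subsection{Incentives under Ground Truth}

We start with a designer who can observe $\vec\theta$.

\begin{theorem}\label{thm:oracle}
Under Assumption~\ref{as:ind}, suppose that for every expert $j$:
\begin{enumerate}
\item each posterior $\mathcal P_j(\cdot\,|\vec x_j)$ is \textbf{strictly radially decreasing} from $\vec x_j$;
\item the densities $\mathcal Q_j$ form a \textbf{location family}.
\end{enumerate}
Then truthful reporting is a Bayes-Nash equilibrium of the oracular competition, and each expert's truthful report is their unique best response.
\end{theorem}

This implies Theorem~1 of \citet{womac}, which further assumes IID tasks, full support and radially symmetric $\mathcal Q_j$.

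\paragraph{Intuition for Theorem \ref{thm:oracle}}
An expert wins when the ground truth falls in a ball around their report, whose radius is the smallest error made by a rival. That radius is independent of the ground truth. The expert is therefore only choosing where to place a ball, and at every radius the best place is the peak of their posterior.

\subsection{Efficiency}

Now suppose that experts are truthful and are scored against an estimate $\vec\theta^s$. Given $\vec\theta$, the estimate is drawn from a density $\mathcal T(\cdot\,|\vec\theta)$, independently of the predictions. Expert $j^*$ is the \emph{best expert} if $\mathcal Q_{j^*}(\cdot\,|\vec\theta)$ has the strict RMLRP with respect to $\mathcal Q_j(\cdot\,|\vec\theta)$ at $\vec\theta$ for every $j\ne j^*$.

\begin{theorem}\label{thm:eff}
Under Assumptions~\ref{as:ind} and~\ref{as:supp}, fix any ground truth $\vec\theta$, let $j^*$ be the best expert, and suppose that:
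\begin{enumerate}
\item each $\mathcal Q_j(\cdot\,|\vec\theta)$ is \textbf{radially symmetric} at $\vec\theta$;
\item $\mathcal T_A(\cdot\,|\vec\theta)$ has the \textbf{strict RMLRP} with respect to $\mathcal T_B(\cdot\,|\vec\theta)$ at $\vec\theta$.
\end{enumerate}
Then $j^*$ is strictly more likely to win with $\vec\theta^s\sim\mathcal T_A$ than with $\vec\theta^s\sim\mathcal T_B$.
\end{theorem}

This implies Theorem~2 of \citet{womac}, which further assumes that tasks are IID and that $\mathcal T_A,\mathcal T_B$ are radially symmetric and strictly radially decreasing.

\paragraph{Intuition for Theorem \ref{thm:eff}}
Hold the reports fixed and move the reference straight away from the ground truth. If the winner changes, the old winning report is closer to the ground truth than the new one. The best expert is more likely to own the closer of these two reports than the farther one. The move therefore costs them a victory more often than it brings them one, and a noisier reference tends to lie farther out.

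\appendix

\section{Assumptions}

Three conventions of the model are taken from the appendix of \citet{womac}. We record them to make the statements easy to compare.
\begin{enumerate}
\item \textbf{Independent experts}: Assumption~\ref{as:ind} is the product formula by which they interpret conditional independence.
\item \textbf{Independent reference}: They compute the win probability under the joint density $\mathcal T(\vec\theta^s|\vec\theta)\prod_j\mathcal Q_j(\vec x_j|\vec\theta)$, as we do. Neither version of Theorem~\ref{thm:eff} covers a reference that depends on the reports.
\item \textbf{Signals and predictions}: They identify the posterior given an expert's signal with the posterior given their prediction. Our proof of Theorem~\ref{thm:oracle} reads the same under either conditioning.
\end{enumerate}

\section{Proofs}

\noindent\textbf{Theorem \ref{thm:oracle}.}
\emph{Under Assumption~\ref{as:ind}, if each posterior is strictly radially decreasing from the expert's prediction and each $\mathcal Q_j$ is a location family, then in the oracular competition $\hat U_j(\vec x_j,\vec x_j)>\hat U_j(\vec w,\vec x_j)$ for all $\vec w\neq\vec x_j$.}

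\begin{proof}
Fix $j$ and $\vec x_j$, and let $\mu$ be expert $j$'s posterior distribution. Under $j$'s beliefs, $\vec\theta$ and the rivals' errors $\vec\varepsilon_k=\vec X_k-\vec\theta$ have joint density $\mathcal P_j(\vec\theta\,|\vec x_j)\prod_{k\ne j}h_k(\vec\varepsilon_k)$. Hence $R=\min_{k\ne j}\|\vec\varepsilon_k\|$ is independent of $\vec\theta$ and almost surely positive. Apart from ties, which have probability zero, report $\vec w$ wins exactly when $\vec\theta\in B(\vec w,R)$. So
\begin{equation}\label{eq:ball}
\hat U_j(\vec w,\vec x_j)=\mathbb E\big[\mu(B(\vec w,R))\big].
\end{equation}
For $\vec w\ne\vec x_j$ and $r>0$, the sets $B(\vec x_j,r)\setminus B(\vec w,r)$ and $B(\vec w,r)\setminus B(\vec x_j,r)$ have the same positive volume. Every point of the first is strictly closer to $\vec x_j$ than every point of the second, and so has strictly higher posterior density. Thus $\mu(B(\vec x_j,r))>\mu(B(\vec w,r))$ for every $r>0$, and the claim follows from \eqref{eq:ball}.
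\end{proof}

\noindent\textbf{Theorem \ref{thm:eff}.}
\emph{Under Assumptions~\ref{as:ind} and~\ref{as:supp}, if each $\mathcal Q_j$ is radially symmetric at $\vec\theta$ and $\mathcal T_A$ has the strict RMLRP with respect to $\mathcal T_B$ at $\vec\theta$, then the best expert is strictly more likely to win under $\mathcal T_A$ than under $\mathcal T_B$.}

\medskip
Take the fixed ground truth as the origin, drop it from the notation, and number the experts so that $j^*=1$. Let $f(\vec t\,)$ be the probability that expert $1$ wins when the reference is the fixed point $\vec t$. The following lemma does not use radial symmetry.

\begin{lemma}\label{lem:ray}
If $\vec t\ne\vec 0$ and $\vec s=\lambda\vec t$ with $0\le\lambda<1$, then $f(\vec s\,)>f(\vec t\,)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:ray}]
Let $E_{jk}$ be the set of profiles in which expert $j$ is strictly closest to $\vec s$ and expert $k$ is strictly closest to $\vec t$. Ties have probability zero, so $f(\vec s\,)=\sum_k\Pr(E_{1k})$ and $f(\vec t\,)=\sum_k\Pr(E_{k1})$. It suffices to show that $\Pr(E_{1k})>\Pr(E_{k1})$ for each $k\ne1$.

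\paragraph{Step 1: The old winner is more accurate}
Take $\bm x\in E_{1k}$. The half-space $\{\vec z:\|\vec z-\vec x_k\|\le\|\vec z-\vec x_1\|\}$ contains $\vec t$ but not $\vec s$. Since it is convex and $\vec s$ lies on the segment from $\vec 0$ to $\vec t$, it cannot contain $\vec 0$. That is, $\|\vec x_1\|<\|\vec x_k\|$.

\paragraph{Step 2: Swap the two reports}
Exchanging $\vec x_1$ and $\vec x_k$ preserves volume and maps $E_{1k}$ onto $E_{k1}$. By Assumption~\ref{as:ind},
\begin{equation}
\Pr(E_{1k})-\Pr(E_{k1})
=\int_{E_{1k}}\big[\mathcal Q_1(\vec x_1)\mathcal Q_k(\vec x_k)-\mathcal Q_1(\vec x_k)\mathcal Q_k(\vec x_1)\big]\prod_{\ell\ne1,k}\mathcal Q_\ell(\vec x_\ell)~\dd\bm x .
\end{equation}
The bracket is positive by Step~1 and \eqref{eq:mlr}, and the product is positive by Assumption~\ref{as:supp}. Finally, $E_{1k}$ has positive volume: it is open, and it contains any profile with $\vec x_1=\vec s$, $\vec x_k=\vec t$ and all other reports outside $\{\vec s,\vec t\,\}$. So the integral is positive.
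\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eff}]
Applying one orthogonal map to the reference and all reports preserves the distances between them. By radial symmetry, it also preserves the law of the reports. So $f(\vec t\,)$ depends only on $\|\vec t\,\|$, and by Lemma~\ref{lem:ray} it is strictly decreasing in $\|\vec t\,\|$. The difference between the two win probabilities is
\begin{align*}
\int f\,\mathcal T_A-\int f\,\mathcal T_B
&=\iint\big[f(\vec s\,)-f(\vec t\,)\big]\,\mathcal T_A(\vec s\,)\,\mathcal T_B(\vec t\,)~\dd\vec s~\dd\vec t\\
&=\iint_{\|\vec s\|<\|\vec t\|}\big[f(\vec s\,)-f(\vec t\,)\big]\big[\mathcal T_A(\vec s\,)\mathcal T_B(\vec t\,)-\mathcal T_A(\vec t\,)\mathcal T_B(\vec s\,)\big]~\dd\vec s~\dd\vec t,
\end{align*}
where we exchanged $\vec s$ and $\vec t$ on the region $\|\vec s\,\|>\|\vec t\,\|$. The first bracket is positive because $f$ is strictly radially decreasing, and the second is positive by \eqref{eq:mlr}. Hence the difference is strictly positive.
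\end{proof}

\end{document}
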